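\documentclass[onecolumn,11pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sbar}{\bar{\sigma}}

\begin{document}
\title{Achievable Rate Region for the 3-User Classical-Quantum\\ Interference Channel using Block Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive an inner bound to the capacity region of the 3to1 classical-quantum interference channel. The interferers align linear functions of blocks of their symbols, and the remaining receiver uses these without decoding any letterwise function of the interference. The bound contains that of Atif, Padakandla and Pradhan. With message splitting it also contains the layered coset code bounds defined by the usual covering and packing conditions. For all $s$ and $\ell$ we give a channel on which the new bound is the capacity region and user 1 gets $s$ bits with both interferers at capacity, while the $\ell$-letter extensions of those bounds give user 1 nothing at that point.

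For binary additive channels we prove converses, valid for all codes, on the rate of user 1 when the interferers operate at capacity. With erasure direct links, the new bound attains the exact threshold for this rate to be positive if the cross link is classical and symmetric, and comes within a factor of two of it for every quantum cross link. For a pure-state cross link of capacity $h(p)$ and classical symmetric direct links, it attains the optimal rate to within $O(p)$. The quantum converses rest on an extension of Samorodnitsky's entropy inequality to noncommuting outputs.
\end{abstract}

\section{Introduction}
A receiver that suffers from two interferers gains when their codes are matched to each other. This article asks which features of the codes should be matched, and how weak the interference can be before matching stops helping.

We consider the 3-user classical-quantum interference channel (3-CQIC), and mainly the 3to1-CQIC, in which only receiver (Rx) 1 suffers interference. Unstructured codes let Rx 1 decode a part of each interfering signal \cite{HK}. Following K\"orner and Marton \cite{KM}, Padakandla, Sahebi and Pradhan \cite{PSP} used coset codes to let it decode a sum of such parts. Atif, Padakandla and Pradhan \cite[Thm.~1]{APP} proved an inner bound of this kind for 3to1-CQICs. Gouiaa and Padakandla \cite{GP} extended it to all 3-CQICs, with several coset and unstructured layers decoded simultaneously. Theirs is the largest single-letter bound for this problem of which we are aware.

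In all these schemes Rx 1 recovers a function of the interference \emph{at every letter}. We impose the algebraic constraints on a function of a \emph{block} of letters, such as its parity. Whether this helps is governed by a different single-letter quantity. The Holevo information is replaced by the bias $\eta$ of the pretty good measurement (Cor.~\ref{cor:eta}). For two pure states with Holevo information $h(p)\approx p\log(1/p)$, this bias is about $2\sqrt p$, which is far larger.

We present the findings in three steps. Sec.~\ref{sec:main} proves the inner bound (Thm.~\ref{thm:main}). Sec.~\ref{sec:opt} evaluates it on binary additive channels and proves converses (Thms.~\ref{thm:opt} and \ref{thm:ineq}). Sec.~\ref{sec:split} adds message splitting, treats general 3-CQICs (Thm.~\ref{thm:split}), and shows that letterwise schemes fall short for every choice of fields and auxiliary variables (Thm.~\ref{thm:sep}). The improvement is strict on the noncommutative Example 1 of \cite{GP}, for a range of its parameters. One question is settled only in part: for noncommuting cross links we locate the threshold in $[\eta,2\eta/(1+\eta)]$ and do not determine it.

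For a fixed block length $m$, our bound is a letterwise bound applied to $m$ channel uses with a particular test channel. Multi-letter extensions are known to improve the Han--Kobayashi region \cite{NXY}. Our contribution is to identify a family of test channels that can be evaluated for all $m$, and to prove the senses in which it is optimal. The closest work concerns the modulo-sum source coding problem. There, Kakishima and Watanabe found numerical gains from sums of adjacent bits (see \cite{TW}), and Tsujino and Watanabe \cite{TW} characterized when multi-letter Ahlswede--Han coding beats Slepian--Wolf coding. Checks on short blocks also underlie advantage distillation \cite{Maurer}. Our achievability proof borrows conditioning on hash values from \cite{YAG,RR} and decoding over super-letters from \cite{Ahl}. The classical form of Thm.~\ref{thm:ineq} is due to Samorodnitsky \cite{Sam16}; see also \cite{PW} and the norm inequalities in \cite{Sam20}. The pretty good measurement of a binary channel has recently been used for rate--distance bounds in \cite{AG}.

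\section{Preliminaries and Problem Statement}
We follow the notation of \cite{Wilde}. Alphabets and dimensions are finite, logarithms are to base 2, and $h$ is the binary entropy function. A 3-CQIC is a family of states $\rho_{x_1x_2x_3}$ on $Y_1Y_2Y_3$ with additive input costs $\kappa_j$. It is a \emph{3to1-CQIC} if, for $j=2,3$, the marginal on $Y_j$ depends only on $x_j$.

\begin{definition}
A code of length $n$ has, for each $j$, an encoder for a uniform message and a POVM on $Y_j^n$. The three messages are independent. A rate triple is \emph{achievable} at costs $(\tau_1,\tau_2,\tau_3)$ if some sequence of codes has these limiting rates, vanishing average error probability, and limiting average costs at most $\tau_j$.
\end{definition}

For a binary channel $\sigma=(\sigma_0,\sigma_1)$, put $\sbar=(\sigma_0+\sigma_1)/2$ and $\Delta=(\sigma_0-\sigma_1)/2$. We restrict to the support of $\sbar$ and define
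\[
\eta(\sigma)=\tr\big(\Delta\sbar^{-1/2}\Delta\sbar^{-1/2}\big)\in[0,1].
\]
The pretty good measurement finds a uniform input with probability $(1+\eta)/2$. If $V$ is a uniform bit, $\eta(V|E)$ denotes $\eta$ of the channel from $V$ to the system $E$.

Let $\phi(b)=1-h(\frac{1-b}2)=\sum_{k\ge1}a_kb^{2k}$, where $a_k=1/(2k(2k-1)\ln2)$ and $\sum_ka_k=1$. For $\theta,b\in[-1,1]$,
\begin{equation}\label{eq:phi}
\phi(b)\ge\frac{b^2}{2\ln2},\qquad \phi(\theta)\phi(b)\le\phi(\theta b)\le\theta^2\phi(b).
\end{equation}
The middle inequality is Chebyshev's sum inequality. The last is strict if $0<|\theta|<1$ and $b\neq0$. We also use $h(x)\le x\log(e/x)$, whose right side increases on $(0,1]$.

A binary channel is \emph{classical symmetric} if it draws $\Theta\in[0,1]$, flips the input with probability $(1-\Theta)/2$, and outputs the result and $\Theta$. Its capacity is $\EE\phi(\Theta)$, and $\eta=\EE\Theta^2$. A constant $\Theta=1-2\delta$ gives BSC($\delta$). The case $\Theta\in\{0,1\}$ is the erasure channel, whose capacity equals $\eta$.

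For a PMF $P$ on $\FF_2^n$, let $\sigma_P=\sum_xP(x)\,\sigma_{x_1}\otimes\cdots\otimes\sigma_{x_n}$ and
\[
D_\sigma(P)=D(\sigma_P\|\sbar^{\otimes n}),\qquad
\cE_t(P)=\sum_{T\subseteq[n]}t^{|T|}(1-t)^{n-|T|}\big(|T|-H(P_T)\big),
\]
where $P_T$ is the marginal on $T$. Thus $\cE_t$ is $D_\sigma$ for the erasure channel of capacity $t$. It is nondecreasing in $t$ and invariant under translations of $P$. Finally, for a linear map $g$ on $\FF_2^m$, let $H_\sigma(g)$ be the conditional entropy of $g(X^m)$ given the outputs of $m$ uses of $\sigma$ with uniform input $X^m$. We write $\Sigma_m$ for the parity of $m$ bits.

\subsection{Illustration of the Central Idea}
\begin{example}\label{ex:add}
Let the inputs be binary and unconstrained, and let
\[
\rho_{x_1x_2x_3}=\sigma_{x_1\oplus x_2\oplus x_3}\otimes\omega_{x_2}\otimes\omega_{x_3}.
\]
The \emph{cross link} $\sigma$ is any binary channel, and $\eta=\eta(\sigma)$. The \emph{direct link} $\omega$ is classical symmetric with capacity $c>0$, and $t=\eta(\omega)$. Let $R^*$ be the largest $R_1$ such that $(R_1,c,c)$ is achievable.
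\end{example}

This is an instance of the additive family in \cite[Ex.~1]{APP}. Suppose that $\sigma$ is BSC(0.1) and $\omega$ is the erasure channel of capacity $0.55$. If users 2 and 3 share a linear code of rate $0.55$, Rx 1 cannot decode their sum, since the cross link has capacity $0.531$.

Now look at the parity of two letters. Rx 2 learns $0.55^2=0.3025$ bits about it. Given its own input, Rx 1 sees the corresponding parity of the interference through BSC(0.18) and learns $0.3199$ bits. The order of the two links is reversed. Users 2 and 3 can therefore place on these parities more common checks than Rx 1 needs to decode their sum, with no loss of rate. The surplus, more than $0.008$ bits per letter, goes to user 1.

\section{Rate Region using Block Checks for 3to1-CQIC}\label{sec:main}
\begin{theorem}\label{thm:main}
Consider a 3to1-CQIC and a PMF $p_{X_1}p_{V_2X_2}p_{V_3X_3}$ with $\EE\kappa_j(X_j)\le\tau_j$, where $V_2,V_3$ lie in a vector space $\mathcal V$ over $\FF_q$. Fix $m\ge1$, a linear map $g:\mathcal V^m\to\FF_q^d$ and $\lambda\ge0$. On $m$ independent letters, define
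\[
Z_j=g(V_j^m),\qquad Z=Z_2+Z_3,\qquad
\Lambda(W|E)=\min\Big\{\lambda,\ \tfrac1mH(W|E^m)\Big\},
\]
and write $\Lambda(W)$ when $E$ is trivial. A rate triple is achievable if
\begin{align*}
R_1&\le I(X_1;Y_1)+\Lambda(Z|Y_1)-\Lambda(Z|X_1Y_1),\\
R_j&\le I(X_j;Y_j)+\Lambda(Z_j|Y_j)-\Lambda(Z_j),\qquad j=2,3.
\end{align*}
\end{theorem}

\begin{remark}\label{rem:contain}
Take $m=1$, let $g$ be the identity, and put $U=V_2+V_3$. Then Thm.~\ref{thm:main} covers every triple with
\begin{equation}\label{eq:old}
\begin{gathered}
R_1\le I(X_1;Y_1|U),\qquad R_j\le I(X_j;Y_j),\\
R_1+R_j\le I(X_1U;Y_1)+I(X_j;Y_j|V_j)+H(V_j)-H(U),\qquad j=2,3.
\end{gathered}
\end{equation}
To see this, let $\beta=I(X_1U;Y_1)-H(U)=I(X_1;Y_1)-H(U|X_1Y_1)$ and choose $\lambda=\max\{0,R_1-\beta\}$. The bound on $R_1$ is at least $\min\{\lambda+\beta,I(X_1;Y_1|U)\}\ge R_1$. The bound on $R_j$ equals $I(X_j;Y_j)$ if $\lambda=0$. Otherwise it is at least $\min\{I(X_j;Y_j),I(X_j;Y_j|V_j)+H(V_j)-\lambda\}\ge R_j$. The conditions of \cite[Thms.~1 and 3]{APP} and of \cite[Lem.~1]{GP} each imply \eqref{eq:old}.
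\end{remark}

Long parities give a single-letter criterion for improving on treating interference as noise.

\begin{corollary}\label{cor:eta}
In Thm.~\ref{thm:main}, let $V_2,V_3$ be uniform bits and $U=V_2\oplus V_3$. If
\[
\eta(U|X_1Y_1)>\max\{\eta(U|Y_1),\ \eta(V_2|Y_2),\ \eta(V_3|Y_3)\},
\]
then some $R_1>I(X_1;Y_1)$ is achievable together with $R_j=I(X_j;Y_j)$, $j=2,3$.
\end{corollary}

We use the following lemma, proved in Sec.~\ref{sec:lem}.

\begin{lemma}\label{lem:par}
Let $\sigma$ be a binary channel with output dimension $d$ and $\eta=\eta(\sigma)$.
\begin{itemize}
\item[(a)] For even $m$, $\ \dfrac{\eta^m}{(2\ln2)(m+1)^{d^2}}\le1-H_\sigma(\Sigma_m)\le\dfrac{\eta^m}{\ln2}$.
\item[(b)] Suppose some measurement finds a uniform input of $\sigma$ with error probability $\delta>0$, and $\omega$ erases with probability $\epsilon\ge2\delta$. For $m=\lceil\delta/\epsilon^2\rceil$,
\[
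\tfrac1m\big[H_\omega(\Sigma_m)-H_\sigma(\Sigma_m)\big]\ge\epsilon-2\delta\log(2\epsilon/\delta).
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Cor.~\ref{cor:eta}]
Take $g=\Sigma_m$ and $\lambda=\min_jH(Z_j|Y_j^m)/m$. Then $\Lambda(Z_j|Y_j)=\Lambda(Z_j)=\lambda$, so users 2 and 3 lose nothing. User 1 gains at least
\[
\tfrac1m\Big[I(Z;X_1^mY_1^m)-\max\big\{I(Z;Y_1^m),I(Z_2;Y_2^m),I(Z_3;Y_3^m)\big\}\Big].
\]
By Lemma~\ref{lem:par}(a), this is positive for large even $m$.
\end{proof}

\begin{example}\label{ex:box}
User 1 sends $x_1\in\FF_2^s$, and user $j\in\{2,3\}$ sends $(v_j,w_j)\in\FF_2^s\times\FF_2^k$. Rx $j$ always sees $v_j$. It sees all of $w_j$ with probability $1-\epsilon$, and an erasure otherwise. Rx 1 sees $x_1+v_2+v_3$, and it sees $w_2+w_3$ through $k$ independent copies of BSC($\delta$). The interference-free capacities are $s$, $C$ and $C$, where $C=s+k(1-\epsilon)$. Suppose that
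\begin{equation}\label{eq:box}
\epsilon\ge2\delta>0,\qquad k\big(\epsilon-2\delta\log(2\epsilon/\delta)\big)\ge s.
\end{equation}
Then the capacity region is the whole box $[0,s]\times[0,C]^2$.

Indeed, take uniform inputs, $V_j=X_j$, $g(v^m,w^m)=(v^m,\sum_iw_i)$, and $m$ as in Lemma~\ref{lem:par}(b). Let $\sigma$ and $\omega$ be the one-bit BSC and erasure channel. Put $\lambda=kH_\omega(\Sigma_m)/m$ and $\mu=kH_\sigma(\Sigma_m)/m$. The lemma and \eqref{eq:box} give $\lambda\ge\mu+s$. Hence $\Lambda(Z_j|Y_j)=\Lambda(Z_j)=\lambda$, $\Lambda(Z|Y_1)=\mu+s$ and $\Lambda(Z|X_1Y_1)=\mu$, and Thm.~\ref{thm:main} yields $(s,C,C)$.
\end{example}

The proof of Thm.~\ref{thm:main} uses the next lemma with a single layer. The general form is needed in Sec.~\ref{sec:split}. For a set $\cA$ of layers, write $\lambda(\cA)=\sum_{a\in\cA}\lambda_a$ and $Z_\cA=(Z_a:a\in\cA)$.

\begin{lemma}\label{lem:hash}
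Fix finitely many layers $a$, each with a finite vector space and a rate $\lambda_a\ge0$. Fix a finite list of states, each on a system $Z_\cA E$, where $\cA$ is a set of layers and $Z_a$ is a classical variable in the space of layer $a$. For every $\gamma>0$ there are an $N$ and random matrices $A=(A_a)$, independent of the states, such that for $N$ copies of any listed state,
\[
\Big|\tfrac1NH\big((A_aZ_a^N)_{a\in\cA}\,\big|\,E^NA\big)-\min_{B\subseteq\cA}\{H(Z_B|E)+\lambda(\cA\setminus B)\}\Big|\le\gamma.
\]
\end{lemma}

We now prove Thm.~\ref{thm:main} in three parts.

\subsection{Encoding Technique}
Apply Lemma~\ref{lem:hash} to blocks of $m$ letters, with rate $m\lambda$, listing the six pairs $(W,E^m)$ that occur in the theorem. Let $n=mN$ and draw $n$ independent letters from the given PMF. Put $\Gamma=A$ and $S_j=AZ_j^N$ for $j=2,3$, and let $S_1$ be constant. Given $\Omega=(\Gamma,S_1,S_2,S_3)$, the inputs $X_1^n,X_2^n,X_3^n$ are independent.

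We treat $n$ channel uses as one super-letter and $\Omega$ as a time-sharing variable. An IID sequence $\Omega_1,\dots,\Omega_M$ is drawn and made part of the code. Transmitter (Tx) $k$ draws its codewords independently, with super-letter $i$ distributed as $X_k^n$ given $\Omega=\Omega_i$.

\subsection{Decoding Description}
After averaging over the other two codebooks, Rx $k$ faces a memoryless channel whose state $\Omega$ is known at both ends. It uses the decoder of the Holevo--Schumacher--Westmoreland random coding theorem \cite{Wilde}, which depends only on its own codebook and on $\Omega^M$. Its expected error vanishes as $M\to\infty$ if
\[
nR_k<I(X_k^n;Y_k^n|\Omega).
\]
The three POVMs act on different systems, so the union bound applies. The average cost of codebook $k$ converges in probability to $\EE\kappa_k(X_k)$. Hence some realization has both small error and the required costs.

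\subsection{Rate Analysis}
Put $S_1'=S_2+S_3=AZ^N$, and let $S_2',S_3'$ be constant. In each case $S_k'$ is a function of the other users' hash values. Thus, given $\Gamma S_k$, the input $X_k^n$ is independent of $\Omega$ and of $S_k'$. Since conditioning reduces entropy,
\[
I(X_k^n;Y_k^n|\Omega)\ge I(X_k^n;Y_k^n|\Gamma S_kS_k')=H(Y_k^n|\Gamma S_kS_k')-H(Y_k^n|\Gamma X_k^nS_k').
\]
The equality holds because $S_k$ is independent of $Y_k^nS_k'$ given $\Gamma X_k^n$. As $(X_k^n,S_k)$ is independent of $S_k'$ given $\Gamma$, the chain rule gives
\begin{align*}
H(Y_k^n|\Gamma S_kS_k')&=H(Y_k^n|\Gamma)+H(S_kS_k'|Y_k^n\Gamma)-H(S_k|\Gamma)-H(S_k'|\Gamma),\\
H(Y_k^n|\Gamma X_k^nS_k')&=H(Y_k^n|X_k^n\Gamma)+H(S_k'|X_k^nY_k^n\Gamma)-H(S_k'|\Gamma).
\end{align*}
Subtracting, we obtain
\begin{equation}\label{eq:key}
I(X_k^n;Y_k^n|\Omega)\ge I(X_k^n;Y_k^n|\Gamma)+H(S_kS_k'|Y_k^n\Gamma)-H(S_k|\Gamma)-H(S_k'|X_k^nY_k^n\Gamma).
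\end{equation}
The first term on the right is $nI(X_k;Y_k)$. By Lemma~\ref{lem:hash}, the right side divided by $n$ is within $3\gamma$ of the bound in the theorem. Letting $\gamma\to0$ completes the proof. \hfill$\square$

\section{Block Checks for Communicating over the Additive 3to1-CQIC}\label{sec:opt}
We return to Ex.~\ref{ex:add}. Take uniform inputs, $V_j=X_j$ and $\lambda=H_\omega(g)/m$. Then $Z$ is independent of $Y_1^m$, and $H(Z|X_1^mY_1^m)=H_\sigma(g)$. So Thm.~\ref{thm:main} gives
\begin{equation}\label{eq:gain}
R^*\ge\tfrac1m\big[H_\omega(g)-H_\sigma(g)\big]\quad\text{for every linear $g$ on $\FF_2^m$.}
\end{equation}
For $0<p\le\frac12$, the \emph{pure-state channel} has output vectors $\sqrt{1-p}\,|0\rangle\pm\sqrt p\,|1\rangle$. Its capacity is $h(p)$, and $\eta=2\sqrt{p(1-p)}$.

\begin{theorem}\label{thm:opt}
The following hold in Ex.~\ref{ex:add}. All lower bounds are achieved by Thm.~\ref{thm:main}.
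\begin{itemize}
\item[(a)] $R^*>0$ if $t<\eta$, and $R^*=0$ if $c\ge2\eta/(1+\eta)$.
\item[(b)] If $\sigma$ is classical symmetric and $\omega$ is an erasure channel, then $R^*>0$ if and only if $t<\eta$.
\item[(c)] If $\sigma$ is the pure-state channel and $L=\min\{1/p,\max\{1,p/t^2\}\}$, then
\[
p(\log L-4)\le R^*\le p(\log L+9).
\]
\item[(d)] If some measurement finds a uniform input of $\sigma$ with error probability $\delta>0$, and $\omega$ erases with probability $\epsilon\ge2\delta$, then
\[
\epsilon-2\delta\log(2\epsilon/\delta)\le R^*\le\epsilon.
\]
In particular, $R^*/\epsilon\to1$ as $\epsilon/\delta\to\infty$.
\end{itemize}
\end{theorem}

The converses compare each link with an erasure channel. For classical links this comparison is known \cite{Sam16,PW}, and Sec.~\ref{sec:lem} includes the short proof.

\begin{lemma}\label{lem:cl}
If $\omega$ is classical symmetric with capacity $c$, then $\cE_c(P)\le D_\omega(P)\le\cE_{\eta(\omega)}(P)$ for all $P$. If $\omega$ is BSC($\delta$) with $0<\delta<\frac12$ and $P$ is not uniform, the second inequality is strict.
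\end{lemma}

That proof conditions on the outputs at the other letters, which cannot be done when they do not commute. The next theorem takes its place.

\begin{theorem}\label{thm:ineq}
For every binary channel $\sigma$ with $\eta=\eta(\sigma)$, every $n$ and every PMF $P$ on $\FF_2^n$,
\[
D_\sigma(P)\le\cE_{2\eta/(1+\eta)}(P).
\]
\end{theorem}

\begin{proof}
Put $\zeta=2\eta/(1+\eta)$. By continuity we may assume that $P$ has full support.

\emph{Step 1: a classical upper bound.} For states $\alpha,\beta,\gamma$ of full rank,
\[
D(\alpha\|\gamma)-2D(\alpha\|\beta)\le\log\tr e^{2\ln\beta-\ln\gamma}\le\log\tr\big(\beta\gamma^{-1/2}\beta\gamma^{-1/2}\big).
\]
The first inequality is the Gibbs variational principle. The second is the form $\tr e^{F+G}\le\tr[(e^{F/2}e^{G/2})^2]$ of the Golden--Thompson inequality for Hermitian $F,G$ \cite{Golden,Araki}. Take $\alpha=\sigma_P$, $\beta=\sigma_Q$ and $\gamma=\sbar^{\otimes n}$, where the PMF $Q$ has full support. Data processing gives $D(\sigma_P\|\sigma_Q)\le D(P\|Q)$. Moreover, $\tr(\sigma_x\sbar^{-1/2}\sigma_{x'}\sbar^{-1/2})=1+\eta(-1)^{x+x'}$. Hence
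\begin{equation}\label{eq:J}
D_\sigma(P)\le J(Q):=\log K(Q)+2\sum_xP(x)\log\frac{P(x)}{Q(x)},
\end{equation}
where
\[
K(Q)=\sum_{x,x'}Q(x)Q(x')\prod_{i=1}^n\big(1+\eta(-1)^{x_i+x_i'}\big).
\]
In particular, $D_\sigma(P)\le\log K(P)$, and by continuity this holds for all $P$.

\emph{Step 2: optimizing $Q$.} Let $W$ be the BSC with crossover probability $(1-\sqrt\eta)/2$, and let $\tilde Q(y)=\sum_xQ(x)W^n(y|x)$. Then $K(Q)=2^n\sum_y\tilde Q(y)^2\ge1$. So $J$ tends to infinity at the boundary of the simplex and has an interior minimizer $Q$. As $J$ is unchanged when $Q$ is scaled, all its partial derivatives vanish there. This says that
\[
\pi(x,y)=2^nQ(x)W^n(y|x)\tilde Q(y)/K(Q)
\]
has first marginal $P$. Its second marginal is $2^n\tilde Q(y)^2/K(Q)$. Let $(X,Y)\sim\pi$. For disjoint $M,T\subseteq[n]$, define
\[
\Phi(M,T)=|M|+|T|-H(Y_MX_T)-2\,\EE D\big(\pi_{Y_M|X}\,\big\|\,W^{|M|}(\cdot|X_M)\big).
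\]
Substituting the two marginals gives
\[
\Phi([n],\emptyset)=\EE\log\frac{4^n\tilde Q(Y)^2}{K(Q)}-2\,\EE\log\frac{2^nQ(X)\tilde Q(Y)}{K(Q)P(X)}=J(Q).
\]

\emph{Step 3: one letter.} Every pair of bits $(X_0,Y_0)$ with law $\nu$ satisfies
\begin{equation}\label{eq:bon}
1-H(Y_0)-2\,\EE D\big(\nu_{Y_0|X_0}\|W(\cdot|X_0)\big)\le\zeta\,(1-H(X_0)).
\end{equation}
This is the entropic form \cite{Nair} of Bonami's inequality $\|Wf\|_2\le\|f\|_{1+\eta}$ \cite{Bonami}, where the norms are for the uniform law. To derive it, let $f=(2\nu_{X_0})^{1/(1+\eta)}$, $f'=(2\nu_{Y_0})^{1/2}$ and $\nu_0(x,y)=W(y|x)/2$. Cauchy--Schwarz and Bonami's inequality give $\EE_{\nu_0}[f(X_0)f'(Y_0)]\le1$. Therefore
\[
D(\nu\|\nu_0)\ge\EE_\nu\log[f(X_0)f'(Y_0)]=\frac{1-H(X_0)}{1+\eta}+\frac{1-H(Y_0)}2.
\]
The left side equals $1-H(X_0)+\EE D(\nu_{Y_0|X_0}\|W(\cdot|X_0))$, and \eqref{eq:bon} follows.

\emph{Step 4: all letters.} Let $i\in M$, $M'=M\setminus\{i\}$ and $O=(Y_{M'},X_T)$. By the chain rule, convexity of $D$, and \eqref{eq:bon} for each value of $O$,
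\begin{align*}
\Phi(M,T)-\Phi(M',T)&=1-H(Y_i|O)-2\,\EE D\big(\pi_{Y_i|XY_{M'}}\|W(\cdot|X_i)\big)\\
&\le1-H(Y_i|O)-2\,\EE D\big(\pi_{Y_i|X_iO}\|W(\cdot|X_i)\big)\\
&\le\zeta\,(1-H(X_i|O))\\
&=\zeta\,\big[\Phi(M',T\cup\{i\})-\Phi(M',T)\big].
\end{align*}
That is, $\Phi(M,T)\le(1-\zeta)\Phi(M',T)+\zeta\,\Phi(M',T\cup\{i\})$. Apply this for $i=1,\dots,n$ and use $\Phi(\emptyset,T)=|T|-H(P_T)$. We obtain $J(Q)\le\cE_\zeta(P)$, and \eqref{eq:J} finishes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:opt}]
\emph{Achievability.} With uniform inputs, $\eta(U|X_1Y_1)=\eta$, $\eta(U|Y_1)=0$ and $\eta(X_j|Y_j)=t$. So Cor.~\ref{cor:eta} gives the positivity claims in (a) and (b). The lower bound in (d) is \eqref{eq:gain} combined with Lemma~\ref{lem:par}(b).

For (c) we may assume $L>1$. Let $m=\lfloor L\rfloor$, so that $m\ge L/2$, $mp\le1$ and $mt^2\le p$. Let $g$ have kernel $\{0^m,1^m\}$. Given $g(X^m)$, the output of $\sigma$ is an equal mixture of two pure states with overlap $(1-2p)^m$. Its smaller nonzero eigenvalue is $(1-(1-2p)^m)/2\le mp$. Hence
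\[
m-1-H_\sigma(g)\ge mh(p)-mp\log\frac e{mp}\ge mp\log\frac me.
\]
The quantity $m-1-H_\omega(g)$ is the average of $D_\omega(P)$ over the uniform laws $P$ on the cosets of the kernel. By the last sentence of Step 1,
\[
m-1-H_\omega(g)\le\log\frac{(1+t)^m+(1-t)^m}2\le\log\cosh(mt)\le\tfrac12m^2t^2\log e.
\]
Now \eqref{eq:gain} gives $R^*\ge p(\log L-1-\frac32\log e)\ge p(\log L-4)$.

\emph{Converse.} Consider codes that achieve $(R_1,c,c)$, and let $P_2$ be the law of the codeword of user 2. Fano's inequality and the symmetry of $\omega$ give
\[
nc-o(n)\le I(X_2^n;Y_2^n)=nc-D_\omega(P_2).
\]
So $\cE_c(P_2)=o(n)$ by Lemma~\ref{lem:cl}. Next, $nR_1-o(n)\le I(X_1^nX_3^n;Y_1^n)$ by Fano's inequality and the Holevo bound. This information is at most the average divergence of the conditional output states from $\sbar^{\otimes n}$. Hence some translate $P$ of $P_2$ satisfies
\begin{equation}\label{eq:conv}
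nR_1\le D_\sigma(P)+o(n),\qquad\cE_c(P)=o(n),\qquad H(P)\ge nc-o(n).
\end{equation}
Part (a) follows from Thm.~\ref{thm:ineq}. Part (b) follows from Lemma~\ref{lem:cl} applied to $\sigma$, since $c=t$ there. Part (d) follows from $D_\sigma(P)\le n-H(P)$.

For (c), put $r=64pL$. If $r>\frac12$, then $R^*\le h(p)\le p\log(128eL)$, which suffices. Otherwise $p\le r\le\frac12$ and $r\ge64p^2/t^2$. We add noise to the cross link until Thm.~\ref{thm:ineq} applies. Let $\sigma'$ be $\sigma$ followed by a random Pauli $X$, with probability chosen so that the average state is $\mathrm{diag}(1-r,r)$. This leaves $\Delta$ unchanged. By \eqref{eq:phi}, $c\ge t/(2\ln2)$, so
\[
2\eta(\sigma')=\frac{4p(1-p)}{\sqrt{r(1-r)}}\le\frac t{\sqrt2}\le c.
\]
Thm.~\ref{thm:ineq} and \eqref{eq:conv} then give $D_{\sigma'}(P)=o(n)$.

The smaller eigenvalue $r'$ of either state $\sigma'_x$ satisfies $r'(1-r')=r(1-r)-p(1-p)$. Thus $r-r'\ge p(1-p)$. By concavity of $h$, for both $x$,
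\[
\chi':=D(\sigma'_x\|\sbar')=h(r)-h(r')\ge p(1-p)\log\frac{1-r}r\ge p(1-p)\log\frac1{2r}.
\]
The Holevo information of $P$ is $nh(p)-D_\sigma(P)$ on $\sigma$ and $n\chi'-D_{\sigma'}(P)$ on $\sigma'$. By data processing the first is at least the second. Hence $D_\sigma(P)\le n(h(p)-\chi')+o(n)$, and
\[
R^*\le h(p)-\chi'\le p\log(128eL)+p^2\log\tfrac1p\le p(\log L+9).\qedhere
\]
\end{proof}

\section{Rate Region using Block Checks and Message Splitting for 3-CQIC}\label{sec:split}
Let the pairs $(V_j,X_j)$, $j=1,2,3$, be independent given a time-sharing variable $Q$. All entropies and informations in Thm.~\ref{thm:split}, Remark~\ref{rem:layers}, Prop.~\ref{prop:env} and its proof are conditioned on $Q$, or on $Q^m$ for blocks.

Fix $m$ and finitely many layers. Layer $a$ has a finite vector space, a rate $\lambda_a\ge0$ and a set of users $J_a$. For each $j\in J_a$ it has a variable $Z_{a,j}$ in that space, which is a function of $V_j^m$. A layer with one user plays the role of an unstructured code. For Rx $k$, let $O_k=\{a:k\in J_a\}$, and choose a set $N_k$ of layers disjoint from $O_k$. Put $Z^k_a=Z_{a,k}$ for $a\in O_k$ and $Z^k_a=\sum_{j\in J_a}Z_{a,j}$ for $a\in N_k$. Define
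\[
\Lambda_k(\cA|E)=\min_{B\subseteq\cA}\Big\{\tfrac1mH(Z^k_B|E^m)+\lambda(\cA\setminus B)\Big\}.
\]

\begin{theorem}\label{thm:split}
On any 3-CQIC, a rate triple is achievable at costs $\EE\kappa_k(X_k)$ if, for $k=1,2,3$,
\[
R_k\le I(X_k;Y_k)+\Lambda_k(O_k\cup N_k|Y_k)-\Lambda_k(O_k)-\Lambda_k(N_k|X_kY_k).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:hash}, with rates $m\lambda_a$, to the nine states that occur in the theorem, adjoining $Q^m$ to each $E^m$. Set
\[
\Gamma=(Q^n,A),\qquad S_k=(A_aZ_{a,k}^N)_{a\in O_k},\qquad S_k'=\Big(\sum_{j\in J_a}A_aZ_{a,j}^N\Big)_{a\in N_k}.
\]
The independence relations of Sec.~\ref{sec:main} still hold, so the coding scheme and \eqref{eq:key} apply unchanged. By linearity, $S_k'$ consists of the hashes of the variables $Z_a^k$, $a\in N_k$. The lemma evaluates the last three terms of \eqref{eq:key}.
\end{proof}

\begin{definition}
Apply Thm.~\ref{thm:split} with $m=1$ to $\ell$ uses of the channel, allowing arbitrary PMFs and layers on these $\ell$ uses, and divide the rates by $\ell$. The \emph{$\ell$-letter region} $\cL_\ell$ is the closed convex hull of the resulting triples.
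\end{definition}

\begin{remark}\label{rem:layers}
The region $\cL_1$ contains \eqref{eq:old}. We compare it with the layered schemes of \cite[Sec.~V]{PSP} and \cite[Sec.~V]{GP} through the usual covering and packing conditions for such schemes, which we write in our own notation. In these schemes Tx $k$ selects a jointly typical tuple of codewords. Rx $k$ decodes this tuple together with sums and individual codewords of the other users.

Let $\lambda_a$ be the redundancy of a codebook. It is the logarithm of the field size minus the rate for a coset code, and the entropy of a letter minus the rate for an IID code. Let $\nu_k$ be the redundancy of the codebook for $X_k$. Two nested coset codes count as a shared layer with the smaller redundancy, and a one-user layer on the same variable carrying the excess. The conditions include
\begin{align*}
R_k+\nu_k+\lambda(O_k)&\le H(Z^k_{O_k}X_k),\\
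\nu_k+\lambda((O_k\cup N_k)\setminus B)&\ge H(Z^k_{O_k\cup N_k}X_k\,|\,Z^k_BY_k),\qquad B\subseteq O_k\cup N_k.
\end{align*}
Eliminating $\nu_k$ gives
\[
R_k\le I(X_k;Y_k)+\Lambda_k(O_k\cup N_k|Y_k)-\lambda(O_k)-H(Z^k_{N_k}|X_kY_k),
\]
which is at most the bound of Thm.~\ref{thm:split}. So every region subject to these conditions lies in $\cL_1$, and its $\ell$-letter extension lies in $\cL_\ell$.
\end{remark}

\begin{theorem}\label{thm:sep}
Let $C$ be the capacity of a direct link. In each case below, every triple in $\cL_\ell$ satisfies $R_1+\frac12(R_2+R_3)\le C$. In particular, $R_2=R_3=C$ forces $R_1=0$.
\begin{itemize}
\item[(a)] Ex.~\ref{ex:add} with the pure-state cross link, $t\ge(2\ln2)h(p)$ and $\ell=1$.
\item[(b)] Ex.~\ref{ex:add} with cross link BSC($\delta$), $0<\delta<\frac12$, and erasure links of capacity $t\ge t_\ell$. Here $t_\ell<\eta$ depends only on $\ell$ and $\delta$.
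\item[(c)] Ex.~\ref{ex:box}, or Ex.~\ref{ex:add} with cross link BSC($\delta$) and erasure probability $\epsilon$, if $\ell\epsilon\le h(\delta)/4$ and $\delta\le\delta_0$. Here $\delta_0>0$ is an absolute constant.
\end{itemize}
\end{theorem}

Each part separates the new bound from the letterwise bounds.

\emph{Pure states.} If $(2\ln2)h(p)\le t<2\sqrt{p(1-p)}$, Thm.~\ref{thm:main} gives $R_1>0$ at $R_2=R_3=c$, and $\cL_1$ does not. One instance is $p=0.01$ with BSC(0.3) direct links. This is the channel of \cite[Ex.~1]{GP}. The conclusion survives the Hamming cost $\tau\in(0,\frac12)$ imposed there on user 1, because Cor.~\ref{cor:eta} applies with $\eta(U|Y_1)=(1-2\tau)^2\eta$. Without the cost, take $t=(2\ln2)h(p)$ and let $p\to0$. By Thm.~\ref{thm:opt}(c), user 1 goes from rate zero to a fraction $1-o(1)$ of its interference-free capacity.

\emph{The threshold.} With a BSC cross link and erasure direct links, Thm.~\ref{thm:main} attains the exact threshold $\eta$, and no $\cL_\ell$ does.

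\emph{An unbounded gap.} Given $s$ and $\ell$, put $\epsilon=h(\delta)/(4\ell)$ in Ex.~\ref{ex:box}. Since $\epsilon/\delta\to\infty$ as $\delta\to0$, \eqref{eq:box} holds for small $\delta$ and then large $k$. Thm.~\ref{thm:main} gives the capacity region, including $(s,C,C)$, while $\cL_\ell$ stops at $(0,C,C)$.

The proof uses two propositions, which are established in Sec.~\ref{sec:prop}.

\begin{prop}\label{prop:env}
On a 3to1-CQIC, let a rate triple satisfy Thm.~\ref{thm:split} with $m=1$. There are functions $G_2$ of $V_2$ and $G_3$ of $V_3$ such that
\[
R_1+R_j\le I(X_1G_2G_3;Y_1)+I(X_j;Y_j|G_j),\qquad j=2,3.
\]
\end{prop}

For a law $P$ on $\ell$ inputs of user 2 or 3, let $d(P)$ be the divergence of the direct link's output from its output under uniform inputs. Let $d_1(P,P')$ be the divergence of the output at Rx 1 from its output under uniform inputs, when users 2 and 3 use $P$ and $P'$, maximized over $x_1^\ell$.

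\begin{prop}\label{prop:div}
In each case of Thm.~\ref{thm:sep}, $d_1(P,P')\le\frac12(d(P)+d(P'))$ for all $P,P'$.
\end{prop}

\begin{proof}[Proof of Thm.~\ref{thm:sep}]
Apply Prop.~\ref{prop:env} to $\ell$ channel uses, and let $P_j$ be the law of the input of user $j$ given $(Q,G_j)$. The inputs are independent given $(Q,G_2,G_3)$, so the first term in the proposition is at most $\EE\,d_1(P_2,P_3)$. On a direct link, the output of every input letter has divergence $C$ from the output under uniform inputs. So the second term equals $\ell C-\EE\,d(P_j)$. Average over $j=2,3$, apply Prop.~\ref{prop:div} and divide by $\ell$. The resulting inequality is linear, so it passes to the closed convex hull.
\end{proof}

\section{Proof of Lemmas}\label{sec:lem}
\subsection{Proof of Lemma~\ref{lem:par}}
(a) Given the parity, the output state is $\sbar^{\otimes m}\pm\Delta^{\otimes m}$. For the uniform law $P$ on either parity class, $K(P)=1+\eta^m$. The upper bound follows from $D_\sigma(P)\le\log K(P)$, shown after \eqref{eq:J}.

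For the lower bound, assume $\eta>0$. Pinch the output onto the eigenspaces of $\sbar^{\otimes m}$. The two states then commute. If their eigenvalues are $u(y)\pm v(y)$, data processing and \eqref{eq:phi} give
\[
1-H_\sigma(\Sigma_m)\ge\sum_yu(y)\,\phi\Big(\frac{v(y)}{u(y)}\Big)\ge\frac1{2\ln2}\sum_y\frac{v(y)^2}{u(y)}.
\]
Work in an eigenbasis of $\sbar$, with eigenvalues $\mu_a$. Draw $m$ independent pairs $(a_i,b_i)$ with probabilities $|\Delta_{ab}|^2/(\eta\sqrt{\mu_a\mu_b})$, and put $\xi_i=\log(\mu_{a_i}/\mu_{b_i})$. Pinching keeps exactly the entries of $\Delta^{\otimes m}$ with $\sum_i\xi_i=0$. Therefore
\[
\sum_yv(y)^2/u(y)=\eta^m\Pr\Big[\sum_i\xi_i=0\Big].
\]
The $\xi_i$ are symmetric. So this probability is the probability that two independent copies of $\xi_1+\dots+\xi_{m/2}$ agree. That sum takes at most $(m+1)^{d^2}$ values, and Cauchy--Schwarz bounds the probability below by $(m+1)^{-d^2}$.

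(b) We have $H_\omega(\Sigma_m)=1-(1-\epsilon)^m\ge m\epsilon-\binom m2\epsilon^2\ge m(\epsilon-\delta/2)$. Measuring each output of $\sigma$ finds the parity with error probability at most $m\delta$, and $\delta^2/\epsilon^2\le m\delta\le\delta^2/\epsilon^2+\delta\le1$. Fano's inequality gives
\[
H_\sigma(\Sigma_m)\le m\delta\log\frac e{m\delta}\le m\delta\log\frac{e\epsilon^2}{\delta^2}.
\]
Subtract, and use $\frac12+\log e<2$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:hash}}
Hashing of several sources is also treated in \cite{CW}. We need only entropy rates, and these follow from the single-source case by using widely separated block lengths.

Let $A$ be a uniformly random matrix over $\FF_q$ with $\lfloor N\lambda/\log q\rfloor$ rows. This is a two-universal family. The privacy amplification theorem \cite{Renner} states that, if $\lambda<H(Z|E)$, then $AZ^N$ is asymptotically uniform and independent of $E^NA$ in trace distance. By the Alicki--Fannes inequality \cite{Wilde}, $\frac1NH(AZ^N|E^NA)\to\lambda$ in that case. For larger $\lambda$, apply this to a subset of the rows. The entropy never exceeds $N\lambda$ or $NH(Z|E)$. So for all $\lambda\ge0$,
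\begin{equation}\label{eq:pa}
\tfrac1NH(AZ^N|E^NA)\to\min\{\lambda,H(Z|E)\}.
\end{equation}

We induct on the number of layers, the case of no layers being trivial. Let $z$ be the last layer. Apply the induction hypothesis with accuracy $\gamma/2$ to the following list. For each given state, include $(\cA\setminus\{z\},E)$, and if $z\in\cA$ include also $(\cA\setminus\{z\},Z_zE)$. This yields a length $N'$ and matrices $A'$.

Take $N''$ independent copies of this construction, so that the matrices of the earlier layers become block diagonal. Let $A_z$ be an independent uniform matrix of rate $\lambda_z$ on all $N'N''$ letters. Nothing changes for states with $z\notin\cA$. For the others, let $S$ be the hashes of $\cA\setminus\{z\}$ in one copy. Apply \eqref{eq:pa} to $Z_z^{N'}$ with side information $SE^{N'}A'$. As $N''\to\infty$, the entropy per letter of all the hashes tends to
\begin{align*}
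&\tfrac1{N'}H(S|E^{N'}A')+\min\big\{\lambda_z,\tfrac1{N'}H(Z_z^{N'}|SE^{N'}A')\big\}\\
&\qquad=\min\big\{\tfrac1{N'}H(S|E^{N'}A')+\lambda_z,\ \ H(Z_z|E)+\tfrac1{N'}H(S|Z_z^{N'}E^{N'}A')\big\}.
\end{align*}
Within $\gamma/2$, the first entry is the required minimum over the sets $B$ without $z$, and the second is the minimum over those with $z$. The list is finite, so one large $N''$ serves all states. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cl}}
Let $X^n\sim P$. Replace $\omega$ by the erasure channel of capacity $u$, one coordinate at a time. When coordinate $i$ is replaced, let $b$ be the conditional mean of $(-1)^{X_i}$ given the other $n-1$ outputs. By the chain rule, the divergence from the product reference law changes by $\EE[u\,\phi(b)-\phi(\Theta b)]$, with $\Theta$ independent of $b$. By \eqref{eq:phi}, this is nonnegative for $u=\eta(\omega)$ and nonpositive for $u=c$.

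If $P$ is not uniform, then $\EE(-1)^{\sum_{j\in T}X_j}\neq0$ for some nonempty $T$. Replace some $i\in T$ first. For the BSC with outputs $Y_j$,
\[
\EE\big[b\,(-1)^{\sum_{j\in T\setminus\{i\}}Y_j}\big]=(1-2\delta)^{|T|-1}\,\EE(-1)^{\sum_{j\in T}X_j}\neq0.
\]
So $b\neq0$ with positive probability, and the first change is strictly positive for $u=\eta(\omega)$. \hfill$\square$

\section{Proof of Propositions}\label{sec:prop}
\subsection{Proof of Proposition~\ref{prop:env}}
By Lemma~\ref{lem:hash}, the numbers $\Lambda_k(\cA|E)$ are simultaneous limits of normalized conditional entropies of hashes. Hence they are subadditive in $\cA$, and $\Lambda_k(\cA|E)\le\Lambda_k(\cA)\le\lambda(\cA)$. Also $\Lambda_k(\cA)-\Lambda_k(\cA|E)$ is nondecreasing in $\cA$, being a limit of mutual informations.

Let $B$ attain the minimum in $\Lambda_1(N_1|X_1Y_1)$. Since $\Lambda_1(O_1\cup N_1|Y_1)\le\Lambda_1(O_1)+\Lambda_1(B)+\lambda(N_1\setminus B)$,
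\begin{equation}\label{eq:e1}
R_1\le I(X_1;Y_1)+\Lambda_1(B)-H(Z^1_B|X_1Y_1)=I(X_1Z^1_B;Y_1)-\big[H(Z^1_B)-\Lambda_1(B)\big].
\end{equation}
For $j=2,3$, put $B_j=B\cap O_j$ and $G_j=Z^j_{B_j}$. Then $Z^1_B$ is a function of $G_2G_3$. On a 3to1-CQIC, $Z^j_{N_j}$ is independent of $X_jY_j$. Subadditivity and then monotonicity give
\begin{align}
R_j&\le I(X_j;Y_j)-\Lambda_j(O_j)+\Lambda_j(O_j|Y_j)\nonumber\\
&\le I(X_j;Y_j)-\Lambda_j(B_j)+H(G_j|Y_j)
=I(X_j;Y_j|G_j)+\big[H(G_j)-\Lambda_j(B_j)\big].\label{eq:e2}
\end{align}
Let $F\subseteq B_j$ attain $\Lambda_j(B_j)$, let $F'=F\cup(B\setminus B_j)$, and let $i$ be the other interferer. Conditioning on $V_i$ shows that
\[
H(Z^1_B)-\Lambda_1(B)\ge H(Z^1_B|Z^1_{F'})-\lambda(B_j\setminus F)
\ge H(G_j|Z^j_F)-\lambda(B_j\setminus F)=H(G_j)-\Lambda_j(B_j).
\]
Adding \eqref{eq:e1} and \eqref{eq:e2} proves the claim. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:div}}
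For the instances of Ex.~\ref{ex:add} under consideration, symmetry gives $d_1(P,P')=D_\sigma(P*P')$ and $d(P)=D_\omega(P)$, where $*$ is convolution. Write $u$ for a uniform law.

(a) Let $b,b'$ be the means of $(-1)^X$ under $P,P'$. Convexity gives $D_\sigma(P*P')\le|bb'|h(p)\le\frac12(b^2+b'^2)h(p)$. By \eqref{eq:phi}, $D_\omega(P)=\EE\phi(\Theta b)\ge tb^2/(2\ln2)\ge b^2h(p)$. The same holds for $P'$.

(b) For $(P,P')\neq(u,u)$, consider
\[
\frac{2D_\sigma(P*P')}{\cE_\eta(P)+\cE_\eta(P')}.
\]
This ratio is continuous, since $\cE_\eta(P)\ge\eta^\ell D(P\|u)$. By convexity and translation invariance, its numerator is at most $D_\sigma(P)+D_\sigma(P')$. So the ratio is below 1 by the strict part of Lemma~\ref{lem:cl}.

Near $(u,u)$ the numerator is $O(\|P-u\|^2\|P'-u\|^2)$, because $P*P'-u=(P-u)*(P'-u)$. By Pinsker's inequality, the denominator is at least a constant times $\|P-u\|^2+\|P'-u\|^2$. The ratio thus tends to 0 at $(u,u)$, and by compactness its supremum $\varrho$ is below 1. For $t\le\eta$, comparing terms gives $\cE_t\ge(t/\eta)^\ell\cE_\eta$. Hence $t_\ell=\eta\varrho^{1/\ell}$ has the required property.

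(c) Put $\theta=1-2\delta$ and $t_0=1-h(\delta)/4$. We first show that $\phi(\theta b^2)\le t_0\phi(b)$ for $b=1-2\alpha\in[0,1]$. Since $h(2\alpha(1-\alpha))/h(\alpha)\to2$ as $\alpha\to0$, there is an $\alpha_0\in(0,\frac12)$ such that this ratio is at least $\frac32$ for $0<\alpha\le\alpha_0$. Choose $\delta_0$ so that $t_0\ge(1-2\alpha_0)^2$ for $\delta\le\delta_0$. There are three cases.
\begin{itemize}
\item If $h(\alpha)\le h(\delta)/2$, then $\phi(\theta b^2)\le1-h(\delta)\le(1-h(\delta)/2)^2\le t_0\phi(b)$.
\item If $h(\alpha)>h(\delta)/2$ and $\alpha\le\alpha_0$, then $\phi(\theta b^2)\le\phi(b^2)\le1-\frac32h(\alpha)\le(1-\frac12h(\alpha))\phi(b)\le t_0\phi(b)$.
\item If $\alpha>\alpha_0$, then $\phi(\theta b^2)\le b^2\phi(b)\le t_0\phi(b)$.
\end{itemize}
Applying the AM--GM inequality to each term of the series for $\phi$, we get
\[
\phi(\theta bb')\le\tfrac12\big[\phi(\theta b^2)+\phi(\theta b'^2)\big]\le\tfrac{t_0}2\big[\phi(b)+\phi(b')\big].
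\]

Let $w,w'$ be independent random bit strings of equal length, and let $T$ be $w+w'$ passed through independent copies of BSC($\delta$). Write $\partial(\cdot)$ for length minus entropy, and $\partial(\cdot|\cdot)$ for its conditional version. Let $b_i,b_i'$ be the means of $(-1)^{w_i},(-1)^{w_i'}$ given the respective pasts. Then
\begin{equation}\label{eq:tens}
\partial(T)\le\sum_i\big[1-H(T_i|w^{i-1},w'^{\,i-1})\big]=\sum_i\EE\phi(\theta b_ib_i')\le\tfrac{t_0}2\big[\partial(w)+\partial(w')\big].
\end{equation}
A direct link erases none of the $\ell$ letters with probability $(1-\epsilon)^\ell\ge t_0$. In Ex.~\ref{ex:add} this gives $d(P)\ge t_0D(P\|u)$, and \eqref{eq:tens} proves the claim.

In Ex.~\ref{ex:box}, let $(v,w)\sim P$ and $(v',w')\sim P'$ be independent. The same observation gives $d(P)\ge\partial(v)+t_0\,\partial(w|v)$. Using \eqref{eq:tens} for each value of $(v,v')$, we conclude that
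\[
d_1(P,P')\le\partial(v+v')+\partial(T|v,v')\le\tfrac12\big[\partial(v)+\partial(v')\big]+\tfrac{t_0}2\big[\partial(w|v)+\partial(w'|v')\big]\le\tfrac12\big[d(P)+d(P')\big].
\]
\hfill$\square$

\end{document}
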